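# THE PRIORS FOR WHICH UPPER CONFIDENCE BOUND RULES ARE ASYMPTOTICALLY BAYES

Claude

*Autonomous unpublished manuscript*

Lai (1987) showed that certain upper confidence bound rules for the multi-armed bandit problem are asymptotically Bayes when the prior has smooth positive conditional densities. His assumptions on the prior are replaced here by two conditions that involve no densities. The conditions are sufficient for arbitrary priors. For independent parameters without ties, they are also necessary if optimality is to persist under bounded reweighting of the prior. For mixtures of nonatomic i.i.d. priors, a finite-horizon approximation to the minimal Bayes risk is obtained, with a constant that does not depend on the prior. For these priors the rules are optimal whenever the minimal Bayes risk is slowly varying in the horizon, and otherwise no rule is optimal under all bounded reweightings.

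## 1. Introduction and summary

Suppose that $k\ge2$ populations $\Pi_1,\dots,\Pi_k$ have densities $e^{\theta_jy-\psi(\theta_j)}$ with respect to a common measure, with $\boldsymbol\theta=(\theta_1,\dots,\theta_k)$ unknown. An adaptive allocation rule $\varphi$ takes $N$ observations one at a time, choosing each population in the light of the earlier observations. Let $T_N(j)$ be the number taken from $\Pi_j$, and put
$$\mu=\psi',\qquad \theta^*=\max_j\theta_j,\qquad \delta_j=\theta^*-\theta_j,\qquad \Delta_j=\mu(\theta^*)-\mu(\theta_j).$$
The regret, the Bayes risk under a prior $H$, and the minimal Bayes risk are
$$R_N(\boldsymbol\theta)=\sum_j\Delta_jE_{\boldsymbol\theta}T_N(j),\qquad B_N(\varphi,H)=\int R_N\,dH,\qquad B_N^*(H)=\inf_\varphi B_N(\varphi,H).$$
Rules $\varphi_N$ are *asymptotically Bayes* for $H$ if $B_N(\varphi_N,H)\le(1+o(1))B_N^*(H)$.

Building on the frequentist theory of Lai and Robbins (1985), Lai (1987) introduced rules $\varphi_N(g)$ that make no use of the prior. His Theorem 3 states that
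$$B_N(\varphi_N(g),H)\sim B_N^*(H)\sim\Big(\tfrac12\sum_jE_Hh_j\Big)(\log N)^2.\tag{1.1}$$
Here $h_j$ is the conditional density of $\theta_j$ given the other parameters, evaluated at $\theta_j^*=\max_{i\ne j}\theta_i$. That density is assumed to be positive and continuous near $\theta_j^*$, to be integrably dominated there, and to satisfy a uniform continuity condition.

Kaufmann (2018) extended the lower bound in (1.1) for product priors. Atsidakou, Kveton, Katariya, Caramanis and Sanghavi (2023) obtained finite-horizon upper bounds that match it up to constant factors, and noted the absence of finite-horizon logarithmic lower bounds. Sharp frequentist bounds for normal populations were given by Lattimore (2018) and, for Lai's rule, by Ren and Zhang (2024). In the different problem of best-arm identification, Russo and Pacchiano (2026) relate the order of the Bayes sample size to the prior mass on the two sides of a tie. These results leave open which priors make the rules asymptotically Bayes, and which priors give the rate $(\log N)^2$.

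We address both questions, within Lai's sampling model. Let $I$ denote the Kullback–Leibler number. The right side of (1.1) is replaced by
$$\Phi_N(H)=E_H\sum_{j:\,\delta_j>0}\frac{\Delta_j\log^+(N\delta_j^2)}{I(\theta_j,\theta^*)}.\tag{1.2}$$
Theorem 2 gives two conditions under which both risks in (1.1) are asymptotic to $\Phi_N$, and proves a converse for independent parameters. It contains Lai's theorem.

Theorem 3 treats all mixtures of nonatomic i.i.d. priors, including singular ones. It gives bounds at every horizon, and shows that the rules are asymptotically Bayes under all bounded reweightings of such a prior whenever any rule is. For i.i.d. parameters with continuous distribution function $F$, it also shows that $B_N^*=O((\log N)^2)$ if and only if $F$ has a density $q$ with $\int q^2F^{k-2}<\infty$. In that case (1.1) holds.

Section 2 develops the regret bounds that we need, and Section 3 states the main results. The lower bounds are proved in Section 4. The new step there is to choose the alternative to $\boldsymbol\theta$ by a linear map of the *quantiles* of the prior, which requires no smoothness. Section 5 proves the converse statements by constructing better rules.

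## 2. Uniform regret bounds for upper confidence bound rules

As in Lai (1987), the parameters lie in an open interval $A=(a_1,a_2)$ such that, for some $r>0$, $\psi''$ is bounded, bounded away from $0$ and uniformly continuous on $(a_1-r,a_2+r)$. For normal populations one may take $A=\mathbb R$. The interval $A'=(a_1-r/2,a_2+r/2)$ satisfies the same assumption, so whatever is proved for $A$ applies to $A'$.

The letters $c,C$ denote positive constants depending only on the family, $A$, $r$ and the function $g$ below. Further dependence is shown by subscripts. For distinct $\theta,\lambda$ in the closure of $A'$,
$$I(\theta,\lambda)=\int_\theta^\lambda(\lambda-t)\psi''(t)\,dt\asymp(\lambda-\theta)^2,\qquad \frac{\partial I/\partial\lambda}{\lambda-\theta}=\frac{\mu(\lambda)-\mu(\theta)}{\lambda-\theta}\asymp1,\qquad\Big|\frac{\partial I}{\partial\theta}\Big|\le C|\lambda-\theta|.\tag{2.1}$$

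Let $\hat\theta_n$ maximize the likelihood of $n$ observations over the closure of $A$. By Chernoff's inequality, $P_\theta\{\hat\theta_n\ge z\}\le e^{-nI(z,\theta)}$ for $z>\theta$, and similarly for the lower tail. Define
$$U_n=\inf\{x\in A:\ x\ge\hat\theta_n,\ nI(\hat\theta_n,x)\ge g(n/N)\}\qquad(\inf\varnothing=\infty).\tag{2.2}$$
Let $\mathscr C$ be the class of nonnegative functions $g$ on $(0,1]$ that are bounded on compact subsets and satisfy, as $t\to0$,
$$g(t)\sim\log t^{-1},\qquad g(t)\ge\log t^{-1}+\xi\log\log t^{-1}\quad\text{for some }\xi>-3/2.$$
The rule $\varphi_N(g)$ samples each population once and thereafter samples one whose current bound $U_{j,n}$ is largest. We write $\varphi_N^0$ for this rule when $g(t)=\log t^{-1}$ and $A'$ is used in place of $A$.

For $x>0$ put
$$\ell(x)=\log^+(Nx^2),\qquad v(x)=\min(N^{1/2},1/x),\qquad p(x)=(4+\ell(x))v(x).$$
The function $p$ is nonincreasing, and $-xp'(x)/p(x)\ge\frac12$ for $x>N^{-1/2}$. For $\delta_j>0$ put
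$$\ell_j=\ell(\delta_j),\qquad w_j=\frac{\Delta_j\ell_j}{I(\theta_j,\theta^*)}\asymp\frac{\ell_j}{\delta_j},\qquad m_j=\min(N\delta_j,1/\delta_j)\le v(\delta_j).$$
Sums of such quantities over $j$ always extend over $\{j:\delta_j>0\}$.

**LEMMA 1.** *Let $g\in\mathscr C$, $\theta\in A$, $d>0$, $0<\rho\le1$ and $\nu(x)=\#\{n\le N:U_n>x\}$.*

(i) *There is $\alpha\in[0,1)$, equal to $0$ when $g(t)=\log t^{-1}$, such that whenever $\theta-d\in A$,*
$$P_\theta\Big\{\min_{n\le N}U_n\le\theta-d\Big\}\le C(1+\ell(d))^\alpha/(Nd^2).$$

(ii) *Let $x=\theta+d\in A$. If $nI(\theta,x)\ge(1+\rho)g(n/N)$, then $P_\theta\{U_n>x\}\le e^{-c\rho^2nd^2}$. When $\ell(d)\ge C_\rho$, this applies to all $n\le N$ with $n\ge(1+\rho)^2\ell(d)/I(\theta,x)$. For every such $x$, $E_\theta\nu(x)\le C(1+\ell(d))/d^2$.*

(iii) *For the bounds used by $\varphi_N^0$ and $x=\theta+d\in A$, $E_\theta\nu(x)\le(\ell(d)+C)/I(\theta,x)+C$.*

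PROOF. (i) Theorem 1(ii) of Lai (1987) states that if $\alpha_N\to0$ and $N^{1/2}\alpha_N\to\infty$, the probability is $O((Nd^2)^{-1}(\log Nd^2)^{-\xi-1/2})$ as $N\to\infty$, uniformly in $d\ge\alpha_N$ and $a_1<\theta-d<\theta<a_2$. Take $\alpha=\max(0,-\xi-\frac12)$.

If no constant $C$ worked, there would be a sequence of triples $(N,\theta,d)$ along which the required constant tends to infinity. Along it $Nd^2\to\infty$. Also $N\to\infty$, since the probability is at most $Ne^{-cd^2}$. This contradicts the quoted theorem.

(ii) By (2.1), $z=\theta+c\rho d$ satisfies $I(z,x)\ge I(\theta,x)/(1+\rho)$ for small $c$. Hence $\hat\theta_n\le z$ implies $U_n\le x$, and Chernoff's inequality gives the first assertion. If $\ell(d)$ is large and $n\ge(1+\rho)^2\ell(d)/I(\theta,x)$, then $n/N\ge e^{-\ell(d)}$, so $g(n/N)\le(1+\rho)\ell(d)$. For the last assertion, sum over $n$ with $\rho=1$, and use $\nu\le N$ when $\ell(d)$ is bounded.

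(iii) Let $\Lambda_n$ be the log likelihood ratio of $\theta$ to $x$, and write $I=I(\theta,x)$, $\ell=\ell(d)$. Suppose that $n\ge d^{-2}$, that $\Lambda_n>\ell$, and that $\hat\theta_n$ is not the left endpoint of $A'$. By concavity of the log likelihood, $\hat\theta_n$ is then an interior maximizer below $x$. Thus $nI(\hat\theta_n,x)\ge\Lambda_n>\log(N/n)$, and $U_n\le x$.

The expected number of $n$ with $\hat\theta_n$ at the left endpoint is at most $\sum_ne^{-cnr^2}\le C$. Let $\tau=\inf\{n:\Lambda_n>\ell\}$. Lorden's (1970) inequality gives $E(\Lambda_\tau-\ell)\le E\Lambda_1^2/I\le C+I$, so $E\tau\le1+(\ell+C)/I$ by Wald's identity. The expected number of $n>\tau$ with $\Lambda_n\le\ell$ is at most $\sum_{n\ge1}P\{\Lambda_n\le0\}\le\sum_{n\ge1}e^{-cnd^2}\le C/d^2$. Adding these bounds proves (iii). □

**THEOREM 1.** *Let $N\ge k$, $\boldsymbol\theta\in A^k$ and $\delta_j>0$.*

(i) *For $\varphi_N(g)$ with $g\in\mathscr C$ and every $\varepsilon>0$, $\ \Delta_jE_{\boldsymbol\theta}T_N(j)\le(1+\varepsilon)w_j+C_\varepsilon m_j+C\delta_j$.*

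(ii) *For $\varphi_N^0$, $\ \Delta_jE_{\boldsymbol\theta}T_N(j)\le w_j+Cm_j+C\delta_j$.*

Part (i) is a uniform version of Lai's upper bound. For normal populations a bound of the form (ii) is due to Ren and Zhang (2024), who also condition on the smallest bound of the best population.

PROOF. If $\ell_j\le K$, then $\Delta_jN\le Ce^Km_j$, so we may assume that $\ell_j$ is large. Let $\theta_h=\theta^*$ and $W=\min_{n\le N}U_{h,n}$. On $\{W>x\}$ we have $T_N(j)\le1+\nu_j(x)$, where $\nu_j$ is the count $\nu$ for $\Pi_j$.

For $0<\rho\le\frac12$ put $x=\theta^*-\rho\delta_j$ and $n_\rho=(1+\rho)^2\ell_j/I(\theta_j,x)$. Then
$$T_N(j)\le1+n_\rho+\#\{n_\rho\le n\le N:U_{j,n}>x\}+N\mathbf 1\{W\le x\}.\tag{2.3}$$
By Lemma 1, the last two terms have expectation at most $C_\rho(1+\ell_j)^\alpha/\delta_j^2$. Since $\alpha<1$, it follows that for $\ell_j\ge C_\rho$,
$$\Delta_jE_{\boldsymbol\theta}[\text{right side of (2.3)}]\le(1+C\rho)w_j+C_\rho m_j+C\delta_j.\tag{2.4}$$
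This proves (i).

For (ii), put $x_1=\theta^*-\delta_j/\ell_j$ and $x_2=\theta^*-\delta_j/2$. Then
$$T_N(j)\le1+\nu_j(x_1)+\nu_j(x_2)\mathbf 1\{W\le x_1\}+N\mathbf 1\{W\le x_2\}.$$
Since $W$ is independent of $\nu_j$, Lemma 1 bounds the expectation by
$$C+\frac{(\ell_j+C)(1+C/\ell_j)}{I(\theta_j,\theta^*)}+\frac{C\ell_j^3e^{-\ell_j}+C}{\delta_j^2}\le C+\frac{\ell_j+C}{I(\theta_j,\theta^*)}.\qquad□$$

## 3. Conditions for asymptotic Bayes optimality

From now on $H$ is a prior on $A^k$ with $M=E_H\sum_j\delta_j<\infty$, not concentrated on $\{\theta_1=\dots=\theta_k\}$. Along with $\Phi_N=E_H\sum_jw_j$, define
$$J_N=E_H\sum_{j:\,\delta_j>0}\min(N^{1/2},1/\delta_j).$$
Both are finite and nondecreasing in $N$. Moreover $\Phi_N+J_N\asymp E_H\sum_jp(\delta_j)$, and $\liminf\Phi_N/\log N>0$ by Fatou's lemma. Theorem 1 gives
$$B_N(\varphi_N(g),H)\le(1+\varepsilon)\Phi_N+C_\varepsilon J_N+CM,\qquad B_N(\varphi_N^0,H)\le\Phi_N+C(J_N+M).\tag{3.1}$$

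Let $Q_j$ be the conditional distribution of $\theta_j$ given the other parameters, and let
$$\mathcal E_j(\varepsilon)=\big\{\delta_j>0,\ \ Q_j(\theta^*,\theta^*+\varepsilon\delta_j]\le e^{-\varepsilon\ell_j}Q_j[\theta_j,\theta^*)\big\}.$$
Our two conditions, as $N\to\infty$, are
$$J_N=o(\Phi_N),\tag{S}$$
$$\sum_jE_H[w_j;\mathcal E_j(\varepsilon)]=o(\Phi_N)\quad\text{for every }\varepsilon>0.\tag{O}$$
Condition (S) says that small gaps, of order $N^{-1/2}$ or less, contribute little. The overlap condition (O) says that the prior seldom comes close to ruling out that an inferior population is slightly better than the best one.

Call a prior $G$ *equivalent* to $H$ if $G$ has a density with respect to $H$ that lies between two positive constants.

**THEOREM 2.** *Consider the following statements.*

(a) *$H$ satisfies* (S) *and* (O).

(b) *For every $G$ equivalent to $H$ and every $g\in\mathscr C$,*
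$$B_N^*(G)\sim B_N(\varphi_N(g),G)\sim B_N(\varphi_N^0,G)\sim\Phi_N(G).$$

(c) *The rules $\varphi_N^0$ are asymptotically Bayes for every $G$ equivalent to $H$.*

*Then* (a) $\Rightarrow$ (b) $\Rightarrow$ (c). *If $\theta_1,\dots,\theta_k$ are independent and almost surely distinct under $H$, the three statements are equivalent.*

**COROLLARY 1.** *Put $F_j(s)=Q_j[\theta_j^*-s,\theta_j^*)$ and $\bar h_j=\sup_{s>0}F_j(s)/s$. Suppose that for each $j$:*

- *$E_H\bar h_j<\infty$;*
- *$h_j=\lim_{s\downarrow0}F_j(s)/s$ exists almost surely;*
- *$\liminf_{s\downarrow0}Q_j(\theta_j^*,\theta_j^*+s]/s>0$ almost surely on $\{h_j>0\}$.*

*If $\sum_jE_Hh_j>0$, then $J_N=O(\log N)$, and* (S), (O) *and* (1.1) *hold.*

PROOF. Condition on the parameters other than $\theta_j$. Integration by parts gives
$$\int v\,dF_j=\int_{N^{-1/2}}^\infty\frac{F_j(s)}{s^2}\,ds,\qquad\int p\,dF_j=\int_{N^{-1/2}}^\infty\frac{F_j(s)}{s^2}(2+\ell(s))\,ds.\tag{3.2}$$
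The first integral is at most $1+\bar h_j\log N$. The second is at most $C(1+\bar h_j)(\log N)^2$, and equals $(h_j/4+o(1))(\log N)^2$.

For fixed $s_0$ and $K$, the values of $\theta_j$ with $\delta_j\ge s_0$ or $\ell_j\le K$ contribute $O(\log N)$ to the conditional expectation of $w_j$. Since $\Delta_j/I(\theta_j,\theta^*)\sim2/\delta_j$ as $\delta_j\to0$, that expectation is $(h_j/2+o(1))(\log N)^2$.

If $h_j>0$, then $\mathcal E_j(\varepsilon)\subset\{\delta_j\ge s_0\}\cup\{\ell_j\le K\}$ for some $s_0,K$ not depending on $N$. So, whether or not $h_j=0$, the conditional contribution of $\mathcal E_j(\varepsilon)$ is $o((\log N)^2)$. Dominated convergence and Theorem 2 complete the proof. □

Conditions (3.16)–(3.18) of Lai (1987) imply those of Corollary 1. His Theorem 3 therefore follows, and his condition (3.20) is not needed. The corollary also permits atoms of $Q_j$ at $\theta_j^*$, as when the hypothesis of equal treatments has positive prior probability.

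**THEOREM 3.** *Let $H$ be a mixture of product measures $Q^k$, where the distributions $Q$ on $A$ are nonatomic.*

(i) *For all $N\ge k\ge2$, with $C$ not depending on $H$, $k$ or $N$,*
$$\Phi_N-CJ_N\log(k+\Phi_N/J_N)\le B_N^*(H)\le B_N(\varphi_N^0,H)\le\Phi_N+C(J_N+M).\tag{3.3}$$

(ii) *Condition* (S) *holds if and only if $B_{2N}^*(H)/B_N^*(H)\to1$. In that case statement* (b) *of Theorem 2 holds. Otherwise, for every sequence of rules $\varphi_N$ and every $K$, there is a prior $G$ equivalent to $H$ such that*
$$B_N(\varphi_N,G)>KB_N^*(G)\quad\text{for infinitely many }N.\tag{3.4}$$

(iii) *Let $H=Q^k$, where $Q$ has distribution function $F$. Put $c(Q)=\binom k2\int q^2F^{k-2}$ if $Q$ has a density $q$, and $c(Q)=\infty$ if it does not. If $c(Q)<\infty$, then* (b) *holds and*
$$B_N^*(H)\sim c(Q)(\log N)^2,\qquad B_N(\varphi_N^0,H)-B_N^*(H)=O(\log N\log\log N).$$
*If $c(Q)=\infty$, then $\limsup B_N^*(H)/(\log N)^2=\infty$.*

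EXAMPLE 1. Take two normal populations and $H=Q^2$, where $Q$ is the law of a number in $[0,1]$ whose binary digits are independent, the $i$th being $1$ with probability $(1+\gamma_i)/2$. Two draws from $Q$ share their first $m$ digits with probability $2^{-m}\prod_{i\le m}(1+\gamma_i^2)$. By the Cauchy–Schwarz inequality, $H\{|\theta_1-\theta_2|\le2^{-m}\}$ lies between one and three times this number.

Let $\gamma_i^2=\beta/(i+\beta)$ with $\beta>0$. Then $Q$ is singular, by Kakutani's theorem, and (3.2) gives $J_N\asymp(\log N)^{1+\beta}$ and $\Phi_N\asymp(\log N)^{2+\beta}$. Thus $B_N^*\asymp(\log N)^{2+\beta}$, and $\varphi_N^0$ attains it with relative error $O(\log\log N/\log N)$.

If instead $\gamma_i$ is a constant in $(0,1)$, then $J_N\asymp\Phi_N+J_N$, and (3.4) applies.

EXAMPLE 2. Take two normal populations with $\theta_2=0$. Let $\theta_1$ have a density on $(-\frac12,\frac12)$ that is a positive constant to the left of $0$, and let $\beta>0$. In both of the following cases $J_N\asymp\log N$ and $\Phi_N\asymp(\log N)^2$, and $j=2$ contributes $o(\Phi_N)$.

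If the density to the right of $0$ is proportional to $(\log\theta^{-1})^{-\beta}$, then $\mathcal E_1(\varepsilon)$ forces $\ell_1=O(\log\log N)$. So (O) holds and the rules are asymptotically Bayes.

If it is proportional to $\theta^\beta$, then for $\varepsilon<\beta/4$ and large $N$, $\mathcal E_1(\varepsilon)$ contains $\{0<\delta_1\le N^{-1/4}\}$. So (O) fails, and the proof in Section 5 shows that $\varphi_N^0$ is not asymptotically Bayes for this prior.

## 4. Lower bounds on the sample sizes from inferior populations

For an arbitrary rule define the shortfalls
$$z_j=\big(w_j-\Delta_jE_{\boldsymbol\theta}T_N(j)\big)^+,\qquad Z_N(\varphi,H)=E_H\sum_jz_j,$$
so that $B_N(\varphi,H)\ge\Phi_N-Z_N(\varphi,H)$.

We use the inequality of Bretagnolle and Huber (1979): for a statistic $0\le f\le1$,
$$E_Pf+E_{P'}(1-f)\ge\tfrac12\exp\{-\mathrm{KL}(P,P')\}.\tag{4.1}$$
The next lemma is a two-point bound of a familiar kind; see Bubeck, Perchet and Rigollet (2013) and Garivier, Ménard and Stoltz (2019).

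**LEMMA 2.** *Let $\ell_j>0$, and let $\boldsymbol\lambda$ be obtained from $\boldsymbol\theta$ by replacing $\theta_j$ with $\theta^*+s\in A'$, where $s>0$. Put $X=R_N(\boldsymbol\lambda)+v(s)$. For every rule,*
$$z_j\le\frac C{\delta_j}\Big\{\ell_j\min(1,s/\delta_j)+\log(2+\ell_j)+\log(1+\delta_jX)\Big\}.$$

PROOF. Since $z_j\le w_j$, we may assume $s\le\delta_j$. Write $T=T_N(j)$, $I=I(\theta_j,\theta^*)$ and $I'=I(\theta_j,\theta^*+s)$. The divergence between the laws of the data under $\boldsymbol\theta$ and $\boldsymbol\lambda$ is $u=I'E_{\boldsymbol\theta}T$. Apply (4.1) to $T/N$ and multiply by $N\delta_j^2$ to get
$$\tfrac12e^{\ell_j-u}\le\delta_j^2E_{\boldsymbol\theta}T+\delta_j^2E_{\boldsymbol\lambda}(N-T).$$
Here $\delta_j^2E_{\boldsymbol\theta}T\le Cu$, and $E_{\boldsymbol\lambda}(N-T)\le\min\{N,CR_N(\boldsymbol\lambda)/s\}\le CX^2$. If $u\le\ell_j$, it follows that
$$\ell_j-u\le C\log(2+\ell_j)+2\log(1+\delta_jX),$$
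and this is trivial if $u>\ell_j$. Finally,
$$w_j-\Delta_jE_{\boldsymbol\theta}T=w_j(1-I/I')+\Delta_j(\ell_j-u)/I',$$
and $1-I/I'\le Cs/\delta_j$ by (2.1). □

We now choose $s$. Fix $j$ and let $F^{-1}$ be the quantile function of $Q_j$. Represent $\theta_j$ as $F^{-1}(V)$, where $V$ is uniform on $(0,1)$ and independent of the other parameters. Put $u_-=Q_j(-\infty,\theta_j^*)$ and $u_+=Q_j(-\infty,\theta_j^*]$, so that $\{\delta_j>0\}=\{V<u_-\}$ almost surely. For $0<t\le1$ define
$$V'=u_++t(u_--V),\qquad\Gamma_j(t)=\{V<u_-,\ V'<1\}.\tag{4.2}$$
On $\Gamma_j(t)$ let $s=F^{-1}(V')-\theta^*>0$, and let $X_j(t)$ be the corresponding $X$ of Lemma 2. Elsewhere let $s=\infty$.

Given the other parameters, $V'$ restricted to $\Gamma_j(t)$ has density at most $1/t$ on $(u_+,1)$. Hence the law of $\boldsymbol\lambda$ on $\Gamma_j(t)$ is at most $1/t$ times the restriction of $H$ to $\{\theta_j>\theta_j^*\}$. These sets are disjoint for different $j$, and $s$ is one of the gaps of $\boldsymbol\lambda$. Therefore, for every prior and every rule,
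$$\sum_jE[X_j(t);\Gamma_j(t)]\le t^{-1}\{B_N(\varphi,H)+J_N\}.\tag{4.3}$$
We combine this with the elementary inequality
$$\log(1+y)\le2\log t^{-1}+t^2y\qquad(y\ge0).\tag{4.4}$$

PROOF OF (a) $\Rightarrow$ (b) $\Rightarrow$ (c) IN THEOREM 2. The second implication is immediate. Suppose that $\kappa^{-1}\le dG/dH\le\kappa$. The conditional distributions under $G$ and $H$ differ by a factor of at most $\kappa^2$. So the event $\mathcal E_j(\varepsilon)$ for $G$ lies in the union of $\mathcal E_j(\varepsilon/2)$ for $H$ and $\{\ell_j\le8\varepsilon^{-1}\log\kappa\}$. Since
$$\sum_jE_H[w_j;\ell_j\le K]\le CKJ_N,\tag{4.5}$$
conditions (S) and (O) pass to $G$. We may thus take $G=H$. In view of (3.1), it suffices to show that $Z_N=o(\Phi_N)$ uniformly over rules with $B_N\le\Phi_N$.

Fix $\varepsilon>0$. Suppose that $m-1<\ell_j\le m$ for an integer $m\ge1$, and that $\mathcal E_j(\varepsilon)$ does not occur. Use (4.2) with $t=e^{-\varepsilon m}$. Since $u_--V\le Q_j[\theta_j,\theta^*)$, we have
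$$V'<u_++Q_j(\theta^*,\theta^*+\varepsilon\delta_j].$$
Thus $\Gamma_j(t)$ occurs and $s\le\varepsilon\delta_j$. Lemma 2 and (4.4) give
$$z_j\le C\varepsilon w_j+C_\varepsilon v(\delta_j)+Ce^{-2\varepsilon m}X_j(e^{-\varepsilon m}).$$
Use this for $m>K$, together with (4.3), and use (4.5) for the remaining $m$:
$$Z_N\le\sum_jE_H[w_j;\mathcal E_j(\varepsilon)]+C\varepsilon\Phi_N+(CK+C_\varepsilon)J_N+C(\Phi_N+J_N)\sum_{m>K}e^{-\varepsilon m}.$$
Divide by $\Phi_N$, and let $N\to\infty$, then $K\to\infty$, then $\varepsilon\to0$. □

For i.i.d. parameters, a change of variables shows that $s/\delta_j$ is small on average, however irregular the prior may be.

**LEMMA 3.** *For $H$ as in Theorem 3, every rule and every $0<t\le1$,*
$$Z_N(\varphi,H)\le C\{kt(\Phi_N+J_N)+J_N\log(2/t)+tB_N(\varphi,H)\}.$$

PROOF. Both sides are linear in $H$, so let $H=Q^k$. Then $u_-=u_+=u$ has density $(k-1)u^{k-2}$ on $(0,1)$ and is independent of $V$, and $\theta_j^*=F^{-1}(u)$ almost surely. On $\Gamma_j(t)$,
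$$\delta_j=F^{-1}(u)-F^{-1}(V),\qquad\delta_j+s=F^{-1}(V')-F^{-1}(V).$$
For fixed $V$, change variables from $u$ to $V'=(1+t)u-tV$. This maps $\Gamma_j(t)$ onto $\{V<V'<1\}$, with $du=dV'/(1+t)$ and $u\ge V'/(1+t)$. With $p(\infty)=0$ we obtain
$$E[p(\delta_j+s);\delta_j>0]\ge(1+t)^{-(k-1)}E[p(\delta_j);\delta_j>0].$$

If $\ell_j>0$, then $p(\delta_j+s)\le p(\delta_j)(1+s/\delta_j)^{-1/2}$. So in all cases
$$p(\delta_j)-p(\delta_j+s)\ge c(\ell_j/\delta_j)\min(1,s/\delta_j).$$
Taking expectations gives
$$E\sum_j(\ell_j/\delta_j)\min(1,s/\delta_j)\le Ckt(\Phi_N+J_N).\tag{4.6}$$

Off $\Gamma_j(t)$, the shortfall $z_j\le C\ell_j/\delta_j$ is covered by (4.6). On $\Gamma_j(t)\cap\{\ell_j>0\}$ apply Lemma 2. Its first term is covered by (4.6), its second by $\log(2+\ell_j)\le\log(2/t)+t\ell_j$, and its third by (4.4) and (4.3). □

PROOF OF THEOREM 3(i). The upper bound is (3.1). For the lower bound we need only consider rules with $B_N\le\Phi_N$. Apply Lemma 3 with $t=J_N/\{k(\Phi_N+J_N)\}$, for which $\log(2/t)\le3\log(k+\Phi_N/J_N)$. □

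## 5. Necessity of the conditions and completion of the proofs

In this section the parameters are almost surely distinct, and constants may also depend on $k$. Let $\delta$ be the gap between the two largest parameters, and put $D=\sum_i\delta_i$.

We first show that $\varphi_N^0$ has a small shortfall at every $\boldsymbol\theta\in A^k$:
$$z_j\le Cv(\delta_j)\log(2+\ell_j)+CD.\tag{5.1}$$
This is trivial if $\ell_j\le1$. Otherwise take $s=\min(\delta_j/\ell_j,r/2)$ in Lemma 2. The positive gaps of $\boldsymbol\lambda$ lie in $[s,2D]$, so Theorem 1(i), applied to $A'$, gives $X\le C(p(s)+D)\le C(\ell_j/s+D)$. Hence $\delta_jX\le C\ell_j^2(1+\delta_jD)$, and (5.1) follows.

Fix $a\ge1$ and define
$$\Omega_N=\{a\le N^{1/2}\delta<2a\},\qquad\omega_N=N^{1/2}H(\Omega_N),\qquad\Psi_N=E_H\sum_j(w_j+m_j),$$
$$\sigma_N=N^{1/2}H\{N^{1/2}\delta<2a\}=\sum_{i\ge0}2^{-i}\omega_{4^iN}.\tag{5.2}$$
Separating the gaps below and above $KN^{-1/2}$, we have for $K\ge2$ and $N\ge K^2$
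$$J_N\le2kK\sigma_{\lfloor N/K^2\rfloor}+C\Phi_N/\log K.\tag{5.3}$$

**LEMMA 4.** *Suppose that* (S) *fails.*

(i) *$\limsup\omega_N/\Psi_N>0$.*

(ii) *Let rules $\varphi_N$ satisfy $\int_{\Omega_N}R_N\,dH\ge c_1\omega_N-O(1)$ for some $c_1>0$. Then for every $K$ there is $G$ equivalent to $H$ for which* (3.4) *holds.*

PROOF. (i) We claim that $\sum_{i\ge0}2^{-i}\Psi_{4^iN}\le C(\Phi_N+J_N)$. A gap $x$ with $Nx^2\ge1$ contributes at most $C2^{-i}(1+i+\ell(x))/x$ to the $i$th term. If $Nx^2<1$, let $i_0$ be the first $i$ with $4^iNx^2\ge1$. The contribution is $2^iNx$ for $i<i_0$, and at most $C2^{-i}(1+i-i_0)/x$ for $i\ge i_0$. In either case the sum is at most $Cp(x)$, which proves the claim.

If $\omega_N=o(\Psi_N)$, then (5.2) gives $\sigma_N=o(\Phi_N+J_N)$, and (5.3) yields (S). This is a contradiction.

(ii) We have $E_H\delta^{-1}=\infty$, since otherwise $J_N$ would be bounded and (S) would hold. Thus $\Psi_N/\log N\to\infty$ by Fatou's lemma. Choose $c_0>0$ and $N_1<N_2<\cdots$ along which $\omega_N\ge c_0\Psi_N$, and put $\Omega=\bigcup_m\Omega_{N_m}$. The contribution of $\Omega\setminus\Omega_{N_m}$ to $\Psi_{N_m}$ is at most
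$$CN_{m-1}^{1/2}\log N_m+CN_m^{1/2}H\{\delta<2aN_{m+1}^{-1/2}\}.$$
By thinning the sequence, we can make this $o(\Psi_{N_m})$.

Fix $j$ and $b\ge1$, and modify $\varphi_N^0$ by adding $bN^{-1/2}$ to every bound of $\Pi_j$. For an inferior population $\Pi_i$, let $d_i$ be $\delta_i$ plus the bonus of the best population, minus the bonus of $\Pi_i$. If $d_i>0$, then $T_N(i)\le1+\nu_i(\theta_i+d_i/2)$ on $\{W>\theta^*-d_i/2\}$, where $\nu_i$ and $W$ refer to the unmodified bounds. For large $N$ both points lie in $A'$, so Lemma 1 gives
$$E_{\boldsymbol\theta}T_N(i)\le1+C(1+\ell(d_i))/d_i^2.$$
Using this when $\delta_i\ge2bN^{-1/2}$, and $T_N(i)\le N$ otherwise, we find that the modified rule satisfies
$$R_N\le Cb^2\sum_i(w_i+m_i)+CD\quad\text{everywhere}.$$
When $\Pi_j$ is best, $d_i=\delta_i+bN^{-1/2}$ for every $i\ne j$. Monotonicity of $p$ then gives
$$R_N\le CN^{1/2}(1+\log b)/b+CD\quad\text{on }\{\theta_j=\theta^*\}.$$

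Let $G_j$ have density $1+L\,\mathbf 1(\Omega\cap\{\theta_j=\theta^*\})$ with respect to $H$. We omit the normalizing constant, which does not affect (3.4). For fixed $b$ and $L$, the last two bounds show that along $N=N_m$
$$B_N^*(G_j)\le\{Cb^2/c_0+CL(1+\log b)/b+o(1)\}\,\omega_N.$$
On the other hand, for some $j$ and infinitely many $m$, $B_N(\varphi_N,G_j)\ge(c_1L/k-o(1))\omega_N$. Taking $b$ large and then $L$ large gives (3.4). □

PROOF OF THEOREM 3(ii). Suppose that (S) holds and $G$ is equivalent to $H$. A rule with $B_N(\varphi,G)\le\Phi_N(G)$ has $B_N(\varphi,H)=O(\Phi_N(H))$. Lemma 3, with $N\to\infty$ and then $t\to0$, gives $Z_N(\varphi,H)=o(\Phi_N(H))$ uniformly over such rules. Hence $Z_N(\varphi,G)=o(\Phi_N(G))$, which with (3.1) proves (b). Since $0\le\Phi_{2N}-\Phi_N\le CJ_N$, we also get $B_{2N}^*/B_N^*\to1$.

Next take $a=1$. Let $\boldsymbol\theta'$ be $\boldsymbol\theta$ with its two largest coordinates interchanged. This map preserves $H$ and $\Omega_N$. For $\boldsymbol\theta\in\Omega_N$, the divergence between the laws of the first $2N$ observations under $\boldsymbol\theta$ and $\boldsymbol\theta'$ is at most $C$. By (4.1), at each of these stages the expected losses of any rule under $\boldsymbol\theta$ and $\boldsymbol\theta'$ sum to at least $cN^{-1/2}$. Summing over the first $N$ stages, and over the second $N$, we obtain
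$$\int_{\Omega_N}R_N\,dH\ge c\omega_N\ \text{ for every rule},\qquad B_{2N}^*\ge B_N^*+c\omega_N.\tag{5.4}$$
Theorem 1 gives $B_N^*=O(\Psi_N)$. If (S) fails, Lemma 4(i) and (5.4) therefore show that $B_{2N}^*/B_N^*\not\to1$, and Lemma 4(ii) gives (3.4). □

PROOF OF THEOREM 3(iii). Suppose that $c(Q)<\infty$, so that $f=qF^{k/2-1}\in L^2$. We have
$$\frac k2\int_{y-s}^yf=F(y)^{k/2}-F(y-s)^{k/2}\ge F(y)^{k/2-1}Q[y-s,y).$$
Hence $E_H\bar h_j\le C\int ff^*<\infty$, where $f^*\in L^2$ is the Hardy–Littlewood maximal function of $f$. By Lebesgue's differentiation theorem, Corollary 1 applies with $h_j=q(\theta_j^*)$, and $\frac12\sum_jE_Hh_j=c(Q)$. The bound on the excess risk follows from (3.3) and $J_N=O(\log N)$.

Suppose that $c(Q)=\infty$. By the theorem of de la Vallée Poussin [Saks (1937), Chapter IV], $F'=\infty$ almost everywhere with respect to the singular part of $Q$. So, whether or not $Q$ has a density, Fatou's lemma gives
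$$s^{-1}E_HF_j(s)=(k-1)\int s^{-1}Q[y-s,y)F(y)^{k-2}\,Q(dy)\to\infty\quad\text{as }s\downarrow0.$$
By (3.2), $(\Phi_N+J_N)/(\log N)^2\to\infty$. If $B_N^*=O((\log N)^2)$, then (5.4) and (5.2) give $\sigma_N=O((\log N)^2)$, and (5.3) yields (S). But then $B_N^*\sim\Phi_N+J_N$ by part (ii), a contradiction. □

PROOF OF (c) $\Rightarrow$ (a) IN THEOREM 2. For a sufficiently large constant $a$, (5.1) applied to the second best population shows that $\varphi_N^0$ has regret at least $N^{1/2}/(2a)-CD$ on $\Omega_N$. By Lemma 4(ii), statement (c) therefore implies (S). Then (5.1) and (3.1) give $B_N(\varphi_N^0,H)\sim\Phi_N$. It remains to show that if (S) holds and (O) fails, then $\liminf B_N^*(H)/\Phi_N<1$.

If (O) fails, there are $j$ and positive $\varepsilon,c_0,D_0$ such that
$$E_H[w_j;\ \mathcal E_j(\varepsilon),\ \delta_j\le D_0]\ge c_0\Phi_N\quad\text{for infinitely many }N.\tag{5.5}$$
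The restriction $\delta_j\le D_0$ can be imposed because larger gaps contribute at most $Cp(D_0)\sim C(\log N)/D_0$. By independence, $Q_j$ is a fixed distribution.

We shall lower the bound of $\Pi_j$ across intervals to which $Q_j$ gives little mass. The constants $\gamma,\eta,\zeta$ (small), $b$ (large), $\rho$ (small) and $K$ (large) are chosen in that order, and $C'$ denotes constants that may depend on them.

*The rule.* Let $\mathcal N$ be the set of integers $\lceil(1+\zeta)^m\rceil$, $m\ge0$, not exceeding $N/e$. For $n\in\mathcal N$ put $L_n=\log(N/n)$ and $d_n=(L_n/n)^{1/2}\ge N^{-1/2}$. Call $x$ *$n$-thin* if
$$Q_j(x,x+\gamma d_n]\le e^{-\gamma L_n}Q_j[x-d_n/\gamma,x].$$
Modify $\varphi_N^0$ by replacing $U_{j,n}$, for $n\in\mathcal N$, with $\min(U_{j,n},\tilde U_n)$, where
$$\tilde U_n=\inf\{x\ge U_{j,n}-\eta d_n:\ x\text{ is $n$-thin}\}-bN^{-1/2}.$$

*The cost.* Inferior populations $\Pi_i$ with $\ell_i\le K$ contribute at most $C'J_N$ to the Bayes risk. For those with $\ell_i>K$, inequality (2.3) remains valid for $T_N(i)$, provided that when $\Pi_j$ is best we add
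$$N\,\mathbf 1\Big\{\min_{n\in\mathcal N}\tilde U_n\le\theta_j-\rho\delta_i\Big\}.\tag{5.6}$$
We show that (5.6) adds at most $C'J_N$ to the Bayes risk.

For large $K$ we have $bN^{-1/2}\le\rho\delta_i/4$. On the event in (5.6) there are then $n\in\mathcal N$ and an $n$-thin $x$ with
$$U_{j,n}-\eta d_n\le x\le\theta_j-\rho\delta_i/2.$$
Take $\eta\le\gamma/2$. If $\theta_j>x+\gamma d_n$, then $U_{j,n}\le(x+\theta_j)/2\le\theta_j-\rho\delta_i/4$. By Lemma 1(i), this case adds at most $C'm_i$ to the regret.

In the remaining case,
$$\theta_j\in\mathcal T_n:=\bigcup_{x\ n\text{-thin}}(x,x+\gamma d_n],\qquad\delta_i\le2d_n/\rho,\qquad U_{j,n}\le\theta_j+\eta d_n.\tag{5.7}$$
Since $I(\hat\theta_{j,n},U_{j,n})\ge d_n^2$, the last inequality and (2.1) imply, for small $\eta$, that $\hat\theta_{j,n}<\theta_j$ and $I(\hat\theta_{j,n},\theta_j)^{1/2}\ge(1-C\eta)d_n$. By Chernoff's inequality, its probability is at most $e^{-(1-\gamma/2)L_n}$ when $\eta$ is small enough.

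Given $y=\theta_j^*$, the first two conditions in (5.7) confine $\theta_j$ to $\mathcal T_n\cap(y,y+2d_n/\rho]$. The relevant thin points lie in at most $C'$ cells of length $\gamma d_n/2$. For the thin points of one cell, the union of the intervals $(x,x+\gamma d_n]$ is an increasing limit of unions of two of them. Therefore
$$Q_j\big(\mathcal T_n\cap(y,y+2d_n/\rho]\big)\le C'e^{-\gamma L_n}Q_j[y-C'd_n,y+C'd_n].$$
The expectation of the last factor is at most $H\{\delta\le C'd_n\}\le C'd_nJ_N$. Also $\Delta_i\le C'd_n$ under (5.7). So this case adds to the Bayes risk at most
$$C'\sum_{n\in\mathcal N}Nd_n^2e^{-(1+\gamma/2)L_n}J_N=C'J_N\sum_{n\in\mathcal N}L_ne^{-\gamma L_n/2}\le C'J_N.$$
The last step holds because each unit interval contains at most $C/\zeta$ of the numbers $L_n$.

*The gain.* Let $\boldsymbol\theta\in\mathcal E_j(\varepsilon)$ with $\delta_j\le D_0$ and $\ell_j>K$, and put $n_*=\ell_j/I(\theta_j,\theta^*)$. For $\zeta\le\frac16$ and large $K$, there is $n\in\mathcal N$ with
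$$(1-3\zeta)n_*\le n\le(1-\zeta)n_*.$$
Since $L_n=\ell_j-\log\ell_j+O(1)$, we have $\ell_j/2\le L_n\le\ell_j$ and $c\delta_j\le d_n\le C\delta_j$. If $\gamma$ is small enough in terms of $\varepsilon$, the definition of $\mathcal E_j(\varepsilon)$ now shows that $\theta^*$ is $n$-thin.

Put $x=\theta^*+\eta d_n$, which lies in $A'$ for small $\eta$. By (2.1), $I(\theta_j,x)\ge(1+c\eta)I(\theta_j,\theta^*)$. Choose $\zeta$ so that $(1-3\zeta)(1+c\eta)\ge1+\zeta$. Then $nI(\theta_j,x)\ge(1+\zeta)L_n$, and for large $b$, $K$ and $N$, Lemma 1 gives
$$P_{\boldsymbol\theta}\{U_{j,n}>x\}\le e^{-c\zeta^2\ell_j}\le\tfrac14,\qquad P_{\boldsymbol\theta}\{W\le\theta^*-bN^{-1/2}\}\le C/b^2\le\tfrac14.$$
Outside these two events, $\tilde U_n\le\theta^*-bN^{-1/2}<W$, so $T_N(j)\le n\le n_\rho-\zeta n_*$. Thus, with probability at least $\frac12$, $T_N(j)$ falls short of the right side of (2.3) by at least $\zeta n_*$. This saves at least $\zeta w_j/2$ in regret.

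Combining the cost and the gain with (2.4), (4.5) and (5.5), we obtain for infinitely many $N$
$$B_N^*(H)\le(1+C\rho-\zeta c_0/2)\Phi_N+C'J_N+CM.$$
Since $\zeta$ does not depend on $\rho$, we may take $C\rho<\zeta c_0/4$. By (S), $\liminf B_N^*(H)/\Phi_N<1$. □

## 6. Discussion

For mixtures of nonatomic i.i.d. priors, Theorem 3 reduces the question of optimality to the growth of the minimal Bayes risk. If that risk is slowly varying, nothing is gained to first order by knowing the prior. If it is not, then even knowledge of the prior up to equivalence does not allow any rule to stay within a fixed multiple of the minimum.

Three limitations remain. First, we have kept Lai's assumption on $\psi''$, which excludes Bernoulli success probabilities arbitrarily close to $0$ or $1$. Second, the necessity of (S), which holds for every prior without ties, concerns the class of priors equivalent to $H$ and not $H$ alone. Third, the necessity of (O) has been proved only for independent parameters. For dependent parameters $Q_j$ conditions on quantities that are only estimated during the experiment, and we do not claim that (O) is then necessary.
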